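# Breakdown Points and Projection Constants: Robustness of Multivariate Location Estimators in Max-Sliced Kantorovich Metrics

Claude

*Autonomous unpublished manuscript*

The mean has Lipschitz constant 1 in the max-sliced Kantorovich metrics, which compare distributions through all their one-dimensional marginals. We ask how much of this stability a translation equivariant location functional can keep if it resists outliers. For every norm on $\mathbb R^k$ the answer is governed by its projection constant $\lambda$, which is asymptotic to $\sqrt{2k/\pi}$ in the Euclidean case. In the metric of order 1, the infimum of the Lipschitz constants of functionals with a positive breakdown point is exactly $(1+\lambda)/2$. In the metric of order $\infty$, the minimum over functionals with breakdown point $1/2$ is exactly $\lambda$. For all orders, a suitable trimmed mean is optimal up to a factor 2 in the fraction of outliers. In an infinite-dimensional reflexive space, no location functional with a positive breakdown point is uniformly continuous in these metrics. For the Euclidean norm and order 1, a loss of order $\sqrt k$ already occurs for samples of polynomial size.

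## 1. Introduction

Hampel [1] calls estimators $Q_n$, $n\ge1$, *qualitatively robust* if a small change in the distribution of the data changes the distribution of $Q_n$ little, uniformly in $n$. A quantitative form of this property is

$$\sup_{n\ge1} d\big(Q_n(X_1,\dots,X_n),\,Q_n(\tilde X_1,\dots,\tilde X_n)\big)\le L\,d(\mathcal L,\tilde{\mathcal L}). \tag{1}$$

Here $d$ is a probability metric, and the two samples are i.i.d. with distributions $\mathcal L$ and $\tilde{\mathcal L}$.

Gordienko, Novikov, and Ruiz de Chávez [2] showed that the choice of metric can reverse the usual ranking of mean and median. Sample means satisfy (1) with $L=1$ in the Kantorovich metric of any separable Hilbert space. In $\mathbb R^k$, under moment and smoothness assumptions, they also satisfy a $\sqrt n$-normalized inequality that fails for the sample median.

This raises a general question. Is the instability a defect of one estimator, or must every estimator that resists outliers give up some of the stability of the mean?

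We answer the question for the *max-sliced* metrics $\bar l_p$, $1\le p\le\infty$. In these metrics two distributions are close if every linear functional of norm one has nearly the same law under both. Sample means again satisfy (1) with $L=1$. Let $\lambda$ be the projection constant of the norm. For translation equivariant functionals we prove the following.

- (i) Among functionals that resist a fraction $\varepsilon\le1/4$ of outliers, the best Lipschitz constant has order $1+\varepsilon^{1-1/p}\lambda$. The exact infimum is $(1+\lambda)/2$ for $p=1$ and positive breakdown point, and $\lambda$ for $p=\infty$ and breakdown point $1/2$.
- (ii) A Banach space admits a uniformly continuous functional with a positive breakdown point, taking values in its bidual, if and only if the bidual is injective. This excludes infinite-dimensional Hilbert spaces.
- (iii) A functional defined for all distributions on $\mathbb R^k$ has Lipschitz constant at least $\lambda$, whatever its breakdown point.
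- (iv) For the Euclidean norm and $p=1$, the lower bound $\sqrt k/16$ holds as soon as the sample size exceeds a fixed power of $k/\varepsilon$.

The lower bounds assume no smoothness, efficiency, or rate of convergence.

The closest statistical work concerns the *projection median* of Durocher and Kirkpatrick [3]. Basu, Bhattacharya, and Talukdar [4] proved that it has breakdown point $1/2$ in Euclidean space, and that it moves by at most $\lambda\delta$ when each data point moves by at most $\delta$. Our upper bounds use the same idea. Our lower bound shows that no functional with breakdown point $1/2$ does better in $\bar l_\infty$.

He and Simpson [5] found a different $\sqrt k$ effect, for the contamination bias of locally linear estimators. Estimation under both outliers and transport perturbations is studied in [6, 7]. The error bounds there contain an additive term due to the outliers, so they do not give continuity. Sensitivity to the replacement of observations and to infinitesimal noise is treated in [8] and [9], respectively.

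The passage from a Lipschitz map to a linear projection follows Lindenstrauss [10]. The same principle underlies the optimality of the Steiner point among selections from convex bodies (see [11]). The new step is to construct distributions to which it applies. We build a contamination whose marginals imitate a shift of the good data by a prescribed *nonlinear* function of the direction.

The results have two limitations. They concern uniform continuity, not continuity at one distribution. They also depend on slicing: the lower bounds of order $\sqrt k$ fail for the ordinary Kantorovich metric (Remark 7).

## 2. Basic Definitions

Let $E=(\mathbb R^k,\|\cdot\|)$ with an arbitrary norm, and let $S^*$ be the unit sphere of the dual norm. The Euclidean norm is $|\cdot|$. If $X$ has distribution $\mathcal L$, then $\mathcal L^u$ is the distribution of $\langle u,X\rangle$, and $q_{\mathcal L,u}$ is its quantile function. Put

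$$l_p(\mathcal L^u,\tilde{\mathcal L}^u):=\|q_{\mathcal L,u}-q_{\tilde{\mathcal L},u}\|_{\mathbb L_p(0,1)},\qquad \bar l_p(\mathcal L,\tilde{\mathcal L}):=\sup_{u\in S^*}l_p(\mathcal L^u,\tilde{\mathcal L}^u). \tag{2}$$

Thus $l_1$ is the Kantorovich metric on the line.

Let $\mathcal F$ be the set of finitely supported distributions on $E$. A *location functional* is a map $T:\mathcal F\to E$ with $T(X+z)=T(X)+z$ for all $z\in E$. As usual, a random vector stands for its distribution. Lower bounds on $\mathcal F$ apply to any larger domain.

*Definition 1.* We say that $T$ *resists* $\varepsilon$ if, for some $\mathcal L_0\in\mathcal F$,

$$\sup_{\mathcal R\in\mathcal F}\big\|T\big((1-\varepsilon)\mathcal L_0+\varepsilon\mathcal R\big)\big\|<\infty. \tag{3}$$

It has a *positive breakdown point* if it resists some $\varepsilon>0$, and *breakdown point $1/2$* if it resists every $\varepsilon<1/2$. Its *modulus of robustness* is

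$$\omega_p(T,\delta):=\sup\big\{\|T(\mathcal L)-T(\tilde{\mathcal L})\|:\ \mathcal L,\tilde{\mathcal L}\in\mathcal F,\ \bar l_p(\mathcal L,\tilde{\mathcal L})\le\delta\big\}. \tag{4}$$

*Remark 2.* For the mean, $\omega_p(T,\delta)=\delta$. Suppose that estimators $Q_n$ converge in probability to $T(\mathcal L)$ for each $\mathcal L\in\mathcal F$. Letting $n\to\infty$ in (1) with $d=\bar l_p$ gives $\omega_p(T,\delta)\le L\delta$. Lower bounds for (4) are therefore lower bounds for (1).

Let $\mathcal C$ be the Banach space of continuous functions $f:\mathbb R^k\to\mathbb R$ with $f(cu)=cf(u)$ for all real $c$, normed by $\|f\|:=\max_{S^*}|f|$. We identify $z\in E$ with the function $z(u):=\langle z,u\rangle$. Then $E\subset\mathcal C$ isometrically. Define

$$\lambda=\lambda(E):=\min\{\|\Pi\|:\ \Pi\text{ is a linear projection of }\mathcal C\text{ onto }E\}. \tag{5}$$

*Remark 3.* Since $\mathcal C$ is the odd part of $C(S^*)$, the number $\lambda$ is the classical absolute projection constant (see [12, Chapter III.B]). It lies between 1 and $\sqrt k$, and it equals 1 exactly when the unit ball is a parallelepiped [13]. For the Euclidean norm [14, 15],

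$$\lambda=\frac{k\,\Gamma(k/2)}{\sqrt\pi\,\Gamma((k+1)/2)}\sim\sqrt{\frac{2k}{\pi}}. \tag{6}$$

The minimum is then attained by $\Pi f=k\int u f(u)\,\sigma(du)$, where $\sigma$ is uniform on the sphere. The norm $\sum_i|x_i|$ used in [2] has the same asymptotics [14].

For $0<\varepsilon<1$ and $f,g\in\mathcal C$, put

$$N_{p,\varepsilon}(f,g):=\max_{u\in S^*}\big((1-\varepsilon)|f(u)|^p+\varepsilon|g(u)|^p\big)^{1/p}, \tag{7}$$

with $N_{\infty,\varepsilon}(f,g):=\max\{\|f\|,\|g\|\}$. With $\Pi$ ranging over the bounded projections of $\mathcal C$ onto $E$, let

$$\Lambda_p(\varepsilon):=\inf_\Pi\ \sup\big\{\|\Pi f\|:\ N_{p,\varepsilon}(f,g)\le1,\ (1-\varepsilon)f+\varepsilon g\in E\big\}. \tag{8}$$

One may read $f(u)$ and $g(u)$ as the apparent shifts of the good data and of the outliers in direction $u$. The last condition in (8) says that the mean shifts by a vector.

**Proposition 4.** *The infimum in (8) is attained. Moreover,*

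$$\Lambda_1(\varepsilon)=\frac{1+\lambda}{2(1-\varepsilon)},\qquad\qquad \Lambda_\infty(\varepsilon)\ge\frac{\varepsilon\lambda}{1-\varepsilon}\quad\text{if }\varepsilon\le\tfrac12, \tag{9}$$

$$\max\Big\{1,\ \tfrac12\varepsilon^{1-1/p}\lambda\Big\}\le\Lambda_p(\varepsilon)\le1+\frac{2\varepsilon^{1-1/p}\lambda}{(1-\varepsilon)^{1/p}}. \tag{10}$$

## 3. $\bar l_p$-Robustness and Main Results

*3.1. Functionals with a Positive Breakdown Point.* For $0<\varepsilon<1/2$ and a projection $\Pi$, define the *projection trimmed mean*

$$T_{\Pi,\varepsilon}(\mathcal L):=\Pi\Big(u\mapsto\frac1{1-2\varepsilon}\int_\varepsilon^{1-\varepsilon}q_{\mathcal L,u}(\alpha)\,d\alpha\Big). \tag{11}$$

Using the midpoint of the median interval of $\mathcal L^u$ in place of the trimmed mean gives the projection median $M_\Pi$. For the projection in Remark 3, this is the median of [3, 4].

**Theorem 5.** *Let $E$ be a finite-dimensional normed space, $1\le p\le\infty$, and $0<\varepsilon<1/2$.*

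*(i) Every location functional $T$ that resists $\varepsilon$ satisfies*

$$\omega_p(T,\delta)\ge\Lambda_p(\varepsilon)\,\delta\quad\text{for all }\delta>0. \tag{12}$$

*(ii) For a suitable $\Pi$, the functional $T_{\Pi,\varepsilon}$ satisfies (3) for every $\mathcal L_0\in\mathcal F$, and*

$$\omega_p(T_{\Pi,\varepsilon},\delta)\le\Lambda_p(2\varepsilon)\,\delta\quad\text{for all }\delta>0. \tag{13}$$

**Corollary 6.** *Fix $\delta>0$.*

*(i) Over location functionals with a positive breakdown point,*

$$\inf_T\ \omega_1(T,\delta)=\frac{1+\lambda}{2}\,\delta. \tag{14}$$

*(ii) Over location functionals with breakdown point $1/2$,*

$$\min_T\ \omega_\infty(T,\delta)=\lambda\delta. \tag{15}$$

*The minimum is attained by $M_\Pi$ whenever $\|\Pi\|=\lambda$.*

*(iii) Over location functionals that resist a given $\varepsilon\le1/4$, the infimum of $\omega_p(T,\delta)/\delta$ lies between $\frac13(1+\varepsilon^{1-1/p}\lambda)$ and $1+4\varepsilon^{1-1/p}\lambda$.*

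*Remark 7.* (i) By (15), a median can be as stable as the mean in $\bar l_\infty$ if and only if the unit ball is a parallelepiped. The best constant is $4/\pi$ in the Euclidean plane and $3/2$ in Euclidean $\mathbb R^3$.

(ii) For the Euclidean norm, Minkowski's inequality shows that the coordinatewise trimmed mean is Lipschitz in the ordinary Kantorovich metric, with constant $1/(1-2\varepsilon)$ in every dimension. In (2), each direction has its own optimal coupling, and our proofs use this freedom. We make no claim about the intermediate model of [7], where one coupling serves all directions.

(iii) For general $p$ and $\varepsilon$ we do not determine where the optimal constant lies between $\Lambda_p(\varepsilon)$ and $\Lambda_p(2\varepsilon)$.

*3.2. Infinite-Dimensional Spaces.* Definitions (2)–(4) make sense in any real Banach space $B$. We now allow $T$ to take values in $B^{**}$, which changes nothing if $B$ is reflexive. Recall that a Banach space is *injective* if it is complemented in every Banach space containing it. The spaces with injective bidual are the $\mathscr L_\infty$-spaces [16].

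**Theorem 8.** *The following are equivalent.*

*(a) $B^{**}$ is injective.*

*(b) Some $B^{**}$-valued location functional on $B$ with a positive breakdown point is Lipschitz in $\bar l_1$.*

*(c) Some such functional has $\omega_p(T,\delta)<\infty$ for some $p\in[1,\infty]$ and some $\delta>0$.*

*In particular, if $B$ is reflexive and infinite-dimensional, every location functional with a positive breakdown point has $\omega_p(T,\delta)=\infty$ for all $p$ and all $\delta>0$.*

Thus in an infinite-dimensional Hilbert space, such a functional can move arbitrarily far while no quantile of any marginal moves by more than $\delta$. The mean moves by at most $\delta$. In $C[0,1]$, by contrast, the pointwise median has constant 1 in $\bar l_\infty$.

*3.3. Functionals Defined for All Distributions.* Let $E$ again be finite-dimensional. For $J\ge1$, let $V_J\subset\mathcal C$ consist of the functions

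$$t(u)=h(u)/|u|^{2J}, \tag{16}$$

where $h$ is a homogeneous polynomial of degree $2J+1$. These spaces are finite-dimensional, increase with $J$, and contain $E$. Their union is dense in $\mathcal C$ by the Stone–Weierstrass theorem.

*Example 9.* For all sufficiently small $t\in V_J$, the function $\exp(it(\xi)-|\xi|)$ is the characteristic function of a distribution $\mathcal K_t$ (see the Appendix). Multivariate Cauchy laws of this kind go back to Ferguson [17]. The marginal $\mathcal K_t^u$ is Cauchy with center $t(u)$ and scale $|u|$. Hence, for every $p$,

$$\bar l_p(\mathcal K_t,\mathcal K_{t'})=\|t-t'\|. \tag{17}$$

For small $z\in E$, the law $\mathcal K_{t+z}$ is the translate of $\mathcal K_t$ by $z$. A location functional must therefore turn the nonlinear function $t$ into a single vector, while respecting linear shifts.

**Theorem 10.** *For every $p\in[1,\infty]$, the infimum of the $\bar l_p$-Lipschitz constants of translation equivariant maps from the set of all distributions on $E$ to $E$ equals $\lambda$.*

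*3.4. Samples of Polynomial Size.* Theorem 5 does not bound the number of atoms needed. The next result shows that the loss does not require exponentially large samples.

**Theorem 11.** *There is an absolute constant $C_0$ with the following property. Let $E$ be Euclidean, $0<\varepsilon<1/2$, and $n\ge(k/\varepsilon)^{C_0}$. Let $Q:E^n\to E$ be translation equivariant and bounded on the set of samples with at least $(1-\varepsilon)n$ points equal to 0. Suppose that*

$$|Q(\mathbf x)-Q(\mathbf x')|\le L\,\bar l_1(\mathcal L_{\mathbf x},\mathcal L_{\mathbf x'})\quad\text{for all }\mathbf x,\mathbf x'\in E^n, \tag{18}$$

*where $\mathcal L_{\mathbf x}$ is the empirical distribution. Then $L\ge\sqrt k/16$.*

By (9) and (13), the constant $(1+\sqrt k)/(2-4\varepsilon)$ is achievable for every $n$.

## Appendix

### A. The Proofs

We begin with the elementary assertions.

*Proof of Proposition 4.* Fix $\Pi$, and write $z=(1-\varepsilon)f+\varepsilon g\in E$.

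The choice $f=g\in E$ shows that the supremum in (8) is at least 1. For $g=-(1-\varepsilon)f/\varepsilon$ we have

$$N_{p,\varepsilon}(f,g)\le2\varepsilon^{1/p-1}\|f\|. \tag{A.1}$$

So the supremum is at least $\frac12\varepsilon^{1-1/p}\|\Pi\|$. It is also lower semicontinuous under pointwise convergence of $\Pi$, and compactness shows that the infimum is attained. If $p=\infty$ and $\varepsilon\le1/2$, the left side of (A.1) equals $(1-\varepsilon)\|f\|/\varepsilon$. This gives the second part of (9).

If $N_{p,\varepsilon}(f,g)\le1$, then $\|z\|\le1$, $\|f\|\le(1-\varepsilon)^{-1/p}$, and $\|g\|\le\varepsilon^{-1/p}$. The identity $\Pi f=z+\varepsilon\Pi(f-g)$ gives the upper bound in (10).

For $p=1$, put $r=(1-\varepsilon)f-\varepsilon g$. Then

$$N_{1,\varepsilon}(f,g)=\max\{\|z\|,\|r\|\},\qquad \Pi f=\frac{z+\Pi r}{2(1-\varepsilon)}.$$

Since $z\in E$ and $r\in\mathcal C$ vary independently, the supremum is $(1+\|\Pi\|)/(2-2\varepsilon)$. $\square$

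*Proof of Theorem 5(ii).* Equivariance follows from $\Pi z=z$. Under $\varepsilon$-contamination, the quantiles of orders in $(\varepsilon,1-\varepsilon)$ stay in the convex hull of the support of $\mathcal L_0^u$. This gives (3).

Let $f(u)$ be the average of $q_{\mathcal L,u}-q_{\tilde{\mathcal L},u}$ over $(\varepsilon,1-\varepsilon)$, and let $g(u)$ be its average over the rest of $(0,1)$. Then $f,g\in\mathcal C$, and $(1-2\varepsilon)f+2\varepsilon g\in E$ is the difference of the means. By Jensen's inequality, $N_{p,2\varepsilon}(f,g)\le\bar l_p(\mathcal L,\tilde{\mathcal L})$. Take $\Pi$ attaining $\Lambda_p(2\varepsilon)$. $\square$

The lower bound rests on two lemmas and a proposition. To cover Theorem 8 as well, let $Y$ be a dual Banach space containing $E$ isometrically. Suppose that $T:\mathcal F\to Y$ is translation equivariant, resists $\varepsilon<1/2$, and satisfies

$$\omega_p(T,\delta)=L\delta<\infty \tag{A.2}$$

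for one $\delta>0$. Limits in $Y$ are weak* limits along ultrafilters. They exist for bounded families and preserve upper bounds on norms.

**Lemma A.1.** *There is a $Y$-valued map $T^\circ$ on the distributions with bounded support that has the following properties.*

*(a) If $\mathcal L=(1-\varepsilon)\mathcal N+\varepsilon\mathcal R$ and $\mathcal N$ is concentrated on $\{x:\|x-a\|\le r\}$, then $\|T^\circ(\mathcal L)-a\|\le Lr$.*

*(b) If a path of such distributions satisfies $\bar l_p(\mathcal P_\tau,\mathcal P_{\tau'})\le M|\tau-\tau'|$ on $[0,1]$, then $\|T^\circ(\mathcal P_1)-T^\circ(\mathcal P_0)\|\le LM$.*

*Proof.* Suppose that $X,\tilde X$ take finitely many values and $\|X-\tilde X\|\le r$. Dividing the segment between them into steps of length at most $\delta$ gives

$$\|T(X)-T(\tilde X)\|\le L(r+\delta). \tag{A.3}$$

Let $\pi_sx$ be the result of rounding $sx$ to a lattice so fine that $\|\pi_sx-sx\|\le1/s$. For bounded $X$, the sequence $T(\pi_sX)/s$, $s=1,2,\dots$, is bounded by (A.3). Let $T^\circ(X)$ be its limit along a fixed free ultrafilter.

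In (a), replace the component $\pi_s\mathcal N$ of $\pi_s\mathcal L$ by the translate of $\mathcal L_0$ by $sa$. This moves points by at most $sr+O(1)$. By equivariance and (3), the value of $T$ at the new distribution is $sa+O(1)$. Now apply (A.3) and divide by $s$.

In (b), assume $M>0$ and take $s$ large. Divide $[0,1]$ into $\lceil sM/(\delta-2/s)\rceil$ equal parts. Consecutive distributions $\pi_s\mathcal P_\tau$ are within $\delta$ in $\bar l_p$. Sum the bounds (A.2) and divide by $s$. $\square$

Fix a smooth radial probability density $\varphi$ on $\mathbb R^k$ that is positive exactly on $\{|x|<1\}$, and put $\varphi_r(x)=r^{-k}\varphi(x/r)$. For an integrable function $m$ and $|u|=1$, let $m^u$ be the density of the image of $m(x)\,dx$ under $x\mapsto\langle u,x\rangle$. The marginal $\psi_r:=\varphi_r^u$ does not depend on $u$.

The next lemma is a special case of the range theorem for the Radon transform [18]. We give a direct proof.

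**Lemma A.2.** *Let $J\ge1$ and $R\ge D\ge1$. There are numbers $d_1,\dots,d_J$ and a linear map $t\mapsto m_t$ from $V_J$ to the smooth functions supported in $\{|x|\le JR\}$ such that, for $|u|=1$,*

$$m_t^u=-t(u)\,G',\qquad G:=\psi_1-\psi_D+\sum_{i=1}^Jd_i\psi_{iR}. \tag{A.4}$$

*In particular, $\int m_t=0$. For fixed $J$ and $D$, the $d_i$ tend to 0 as $R\to\infty$.*

*Proof.* Solve the Vandermonde system

$$\sum_{i=1}^Jd_i\,i^{2j}=\frac{D^{2j}-1}{R^{2j}},\qquad j=0,\dots,J-1.$$

The right sides tend to 0, so the $d_i$ do too. The radial function $\Phi=\varphi_1-\varphi_D+\sum d_i\varphi_{iR}$ satisfies $\int|x|^{2j}\Phi=0$ for $j<J$.

By Newton's theorem, a smooth radial function with integral zero, supported in a centered ball, equals $\Delta W$ for a smooth radial $W$ supported in the same ball. Also,

$$\int|x|^{2j+2}\Delta W=(2j+2)(2j+k)\int|x|^{2j}W.$$

We can therefore repeat the step $J$ times. This gives $\Phi=\Delta^JW$, with $W$ smooth and supported in $\{|x|\le JR\}$.

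For $t$ as in (16), put $m_t=-h(\partial)W$. Since $(\partial_iW)^u=u_i(W^u)'$, we have $(W^u)^{(2J)}=G$ and $m_t^u=-h(u)(W^u)^{(2J+1)}$. $\square$

**Proposition A.3.** *There is a linear map $\Pi:\mathcal C\to Y$, equal to the identity on $E$, such that*

$$\|\Pi f\|\le L\,N_{p,\varepsilon}(f,g)\quad\text{whenever }(1-\varepsilon)f+\varepsilon g\in E. \tag{A.5}$$

*In particular, $\|\Pi\|\le2L/\varepsilon$.*

*Proof.* Fix $J$ and $0<\eta<\varepsilon/2$, and put $H=1/\eta$.

*Step 1: a family of distributions.* For $R\ge D\ge H$, let $\beta=\frac12(\varphi_{4D}+\varphi_{4JR})$. For $|a|,|b|<H$ and $|u|=1$, put

$$e(x):=\psi_D(x-b(u))-\psi_D(x-a(u))+\sum_i d_i\psi_{iR}(x-a(u)).$$

The first difference is $O(H/D^2)$ and vanishes outside $[-2D,2D]$. On that interval $\beta^u\ge c/D$, with $c>0$ depending only on $\varphi$. The sum is $O(\sum|d_i|/R)$ and vanishes outside $[-2JR,2JR]$, where $\beta^u\ge c/(JR)$.

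Choose first $D$ large, then $R$ large, and then $\zeta>0$ small. We obtain

$$|e|\le\eta^2\beta^u,\qquad |m_t(\cdot-a)|\le\eta^2\beta \tag{A.6}$$

for all $y=(t,a,b)$ in the convex set

$$U:=\{(t,a,b)\in V_J\times E\times E:\ \|t\|<\zeta,\ |a|<H,\ |b|<H\}.$$

Let $\mathcal L_y$ have the density

$$(1-\varepsilon)\varphi_1(\cdot-a)\ +\ (\varepsilon-\eta)\varphi_D(\cdot-b)\ +\ \big[\eta\beta+(1-\varepsilon)m_t(\cdot-a)\big]. \tag{A.7}$$

The bracket has integral $\eta$ and is at least $\eta\beta/2$. Hence (A.7) is a probability density with bounded support.

*Step 2: distances within the family.* Let $y=y(\tau)$, $0\le\tau\le1$, run along a segment in $U$ with velocity $\dot y=(\dot t,\dot a,\dot b)$. Fix $|u|=1$. Write $\rho=\rho_1+\rho_2+\rho_3$ for the marginal of (A.7), split into its three terms.

By (A.4) and the identity

$$G(x-a(u))=\psi_1(x-a(u))-\psi_D(x-b(u))+e(x),$$

we have $\partial_\tau\rho=-\partial_x(v_1\rho_1+v_2\rho_2+v_3\rho_3)$, where

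$$\begin{aligned} v_1&=\dot a(u)+\dot t(u),\\ v_2&=\dot b(u)-\frac{1-\varepsilon}{\varepsilon-\eta}\,\dot t(u),\\ v_3\rho_3&=(1-\varepsilon)\big[\dot t(u)\,e+\dot a(u)\,m_t^u(\cdot-a(u))\big]. \end{aligned} \tag{A.8}$$

Thus a change of $t$, which alters only the bracket in (A.7), appears in each marginal as a motion of the first two components. By (A.6), $|v_3|\le2\eta(|\dot t(u)|+|\dot a(u)|)$.

The density $\rho$ is smooth and is positive exactly on $(-4JR,4JR)$. Each quantile therefore moves with velocity $\sum v_i\rho_i/\rho$, evaluated at that quantile. By Jensen's inequality, the $\mathbb L_p(0,1)$-norm of this velocity is at most

$$\big((1-\varepsilon)|v_1|^p+\varepsilon|v_2|^p\big)^{1/p}+2\eta\big(|\dot t(u)|+|\dot a(u)|\big),$$

with the usual reading for $p=\infty$. Replacing $\varepsilon-\eta$ by $\varepsilon$ changes $v_2$ by at most $2\eta\varepsilon^{-2}|\dot t(u)|$.

Integrate over $\tau$, and pass to $u\in S^*$ by homogeneity. We get $\bar l_p(\mathcal L_y,\mathcal L_{y'})\le M_\eta(y-y')$, where

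$$M_\eta(t,a,b):=N_{p,\varepsilon}\Big(a+t,\ b-\frac{1-\varepsilon}{\varepsilon}t\Big)+\frac{4\eta}{\varepsilon^2}\big(\|t\|+\|a\|\big). \tag{A.9}$$

*Step 3: linearization.* Put $F(y)=T^\circ(\mathcal L_y)$ and $r=\max_{|x|\le1}\|x\|$. Lemma A.1 gives

$$\|F(y)-F(y')\|\le LM_\eta(y-y'),\qquad \|F(t,a,b)-a\|\le Lr. \tag{A.10}$$

Let $\chi(y)=\chi_0(t)\varphi_{H/2}(a)\varphi_{H/2}(b)$, where $\chi_0$ is a smooth probability density with compact support in $\{\|t\|<\zeta\}$. Define a linear map by

$$A_\eta v:=\frac d{d\tau}\Big|_{\tau=0}\int F(y+\tau v)\chi(y)\,dy=-\int F(y)\,\partial_v\chi(y)\,dy.$$

The two bounds in (A.10) give, respectively,

$$\|A_\eta v\|\le LM_\eta(v),\qquad \|A_\eta(0,a,b)-a\|\le\frac{CLr\,(|a|+|b|)}{H},$$

with $C$ depending only on $\varphi$. Let $\eta\to0$. The limit $A$ is linear and satisfies $\|Av\|\le LM_0(v)$ and $A(0,a,b)=a$.

Put $\Pi_Jt:=A(t,0,0)$. For $z\in E$ we have $M_0(z,-z,(1-\varepsilon)z/\varepsilon)=0$, so $\Pi_Jz=z$. Taking $v=(f,0,z/\varepsilon)$ gives (A.5) for $\Pi_J$, whenever $f\in V_J$ and $(1-\varepsilon)f+\varepsilon g=z$. By (A.1), $\|\Pi_J\|\le2L/\varepsilon$.

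Finally, take a pointwise limit of $\Pi_J$ on $\bigcup_JV_J$ and extend it to $\mathcal C$ by continuity. Inequality (A.5) extends too, by approximating $f$ with $z$ held fixed. $\square$

*Proof of Theorem 5(i) and Corollary 6.* If $\omega_p(T,\delta)=\infty$, there is nothing to prove. Otherwise Proposition A.3 with $Y=E$ gives $\Lambda_p(\varepsilon)\le L$, which is (12).

Parts (i) and (iii) of the corollary follow from Theorem 5, (9), and (10). Letting $\varepsilon\uparrow1/2$ in (9) gives the lower bound in (ii). The one-dimensional median is odd, is 1-Lipschitz in $l_\infty$, and stays within the range of the good data when $\varepsilon<1/2$. Hence $M_\Pi$ has breakdown point $1/2$ and Lipschitz constant at most $\|\Pi\|$. $\square$

*Proof of Theorem 8.* Assume (a), and embed $B$ in $\ell_\infty(S^*)$. The inclusion $B\to B^{**}$ extends to a bounded operator $\Pi:\ell_\infty(S^*)\to B^{**}$. Formula (11) with $\varepsilon=1/4$ then gives (b). Clearly (b) implies (c).

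Assume (c). Let $E$ be any finite-dimensional subspace of $B$ containing the support of $\mathcal L_0$. By the Hahn–Banach theorem, the metric $\bar l_p$ of $B$ restricts to that of $E$. Proposition A.3, preceded by taking odd parts, gives an operator $C(S_E^*)\to B^{**}$ that fixes $E$ and has norm at most $2L/\varepsilon$. This bound does not depend on $E$.

Put $Z=\ell_\infty(S^*)\supset B$. A finite-rank operator into a space $C(K)$ extends to any larger domain with at most twice its norm [19]. Apply this to the inclusion $E\to C(S_E^*)$ and compose. We obtain uniformly bounded operators $Z\to B^{**}$ that fix $E$. Their limit along the directed set of subspaces $E$ is an operator $Z\to B^{**}$ that fixes $B$.

Compose its second adjoint with the canonical projection $B^{****}\to B^{**}$. This shows that $B^{**}$ is complemented in the injective space $Z^{**}$, and (a) follows.

For the last assertion, an injective space is complemented in a space $C(K)$ and so has the Dunford–Pettis property. A reflexive space with this property is finite-dimensional. $\square$

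*Proof of Example 9 and Theorem 10.* The function $\Psi(\xi)=it(\xi)-|\xi|$ is positively homogeneous of degree 1, is smooth off the origin, and satisfies $\Psi(-\xi)=\overline{\Psi(\xi)}$. Off the origin, its inverse Fourier transform is therefore a real smooth function $\nu_t$, homogeneous of degree $-k-1$ [20, Section 7.1].

The map $t\mapsto\nu_t$ is affine, and $\nu_0$ is a positive multiple of $|x|^{-k-1}$. So for small $t$ the function $\nu_t$ is a Lévy density. Consider

$$\Psi(\xi)-\int\big(e^{i\langle\xi,x\rangle}-1-i\langle\xi,x\rangle\mathbf 1_{|x|\le1}\big)\nu_t(x)\,dx.$$

Its inverse Fourier transform is supported at the origin, so it is a polynomial. It is $o(|\xi|^2)$ at infinity, vanishes at 0, and has the same symmetry as $\Psi$. Hence it equals $i\langle z,\xi\rangle$ for some $z\in E$. By the Lévy–Khintchine theorem, $e^\Psi$ is a characteristic function.

Now let $T$ be equivariant and $L$-Lipschitz on all distributions. By (17), $F(t)=T(\mathcal K_t)$ is $L$-Lipschitz on a ball in $V_J$, and $F(t+z)=F(t)+z$ there. By Rademacher's theorem, $F$ is differentiable at some point. Its derivative is a projection of $V_J$ onto $E$ with norm at most $L$. Letting $J\to\infty$ as before gives $L\ge\lambda$.

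Conversely, trimmed means are weakly continuous, so (11) is defined for all distributions. By Jensen's inequality its Lipschitz constant is at most $\|\Pi\|(1-2\varepsilon)^{-1/p}$. Take $\|\Pi\|=\lambda$ and let $\varepsilon\to0$. $\square$

*Proof of Theorem 11.* We repeat the main argument with explicit functions. Put $K=k/\varepsilon>2$ and $\eta=K^{-6}$. Call a quantity *moderate* if it is at most $K^C$ for an absolute constant $C$.

Equivariance gives $L\ge1$, and we may assume $L\le\sqrt k$. Replacing $Q$ by $Q(s\,\cdot)/s$ with $s$ large, we may also assume that the bound in the hypothesis is 1.

*Step 1: small functions whose combinations approximate the linear ones.* For $|w|=1$, put

$$t_w(u):=\frac{\langle w,u\rangle|u|^2}{|u|^2+k\langle w,u\rangle^2},\qquad\text{so that}\quad\|t_w\|\le\frac1{2\sqrt k}. \tag{A.11}$$

Let $w$ be uniform on the sphere, and put $Z=kw_1^2$. By symmetry, $k\,\mathbb E[w\,t_w(u)]=\kappa u$, where

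$$\kappa=\mathbb E\frac Z{1+Z}\ge\frac{(\mathbb EZ)^2}{\mathbb E[Z(1+Z)]}\ge\frac14.$$

Each $t_w$ is 1-Lipschitz on the sphere. Apply Hoeffding's inequality on a net of mesh $\eta/(20k)$, whose log-cardinality is moderate. We obtain a moderate number $N$ of unit vectors $w^1,\dots,w^N$ such that, for each coordinate vector $e_i$,

$$\Big\|\sum_{j=1}^Nc^i_j\,t_{w^j}-e_i\Big\|\le\eta,\qquad c^i_j:=\frac{k\langle w^j,e_i\rangle}{\kappa N}. \tag{A.12}$$

*Step 2: the distributions.* Let $H$ be a sufficiently large fixed power of $K$, and put $D=2\sqrt kH/\eta$. Let $\gamma_\Sigma$ be the centered normal density with covariance $\Sigma$. In this proof $\psi_r$ denotes the $N(0,r^2)$ density. Define

$$m_w:=-\frac14\int_0^\infty\!\!\int_1^{D^2}\partial_w\Delta^2\gamma_{(r+s)I+ks\,ww^{\mathsf T}}\,dr\,ds.$$

If $\Sigma\succeq(r+s)I$, a fifth derivative of $\gamma_\Sigma$ along unit vectors equals $\gamma_\Sigma$ times a Hermite polynomial of $\mathbb L_2(\gamma_\Sigma)$-norm at most $\sqrt{5!}\,(r+s)^{-5/2}$. The Cauchy–Schwarz inequality therefore gives

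$$\int(1+|x|^2)|m_w|\,dx\le Ck^3\int_0^\infty\!\!\int_1^{D^2}(r+s)^{-3/2}\,dr\,ds\le C'k^3D.$$

The Fourier transform of $m_w$ is $it_w(\xi)\big(e^{-|\xi|^2/2}-e^{-D^2|\xi|^2/2}\big)$. Hence $m_w^u=-t_w(u)(\psi_1-\psi_D)'$.

Let $\beta$ be the probability density proportional to $\gamma_I+\sum_j|m_{w^j}|$. Put $\alpha=1-\varepsilon/2$ and $\alpha'=\varepsilon/2-\eta\ge\varepsilon/4$. For $y=(c,a,b)\in\mathbb R^N\times E\times E$, let $\mathcal L_y$ have density

$$\alpha\gamma_I(\cdot-a)+\alpha'\gamma_{D^2I}(\cdot-b)+\Big[\eta\beta+\alpha\sum_jc_jm_{w^j}\Big](\cdot-a).$$

Restrict $y$ to the box $|c_j|<\zeta$, $|a_i|,|b_i|<H$. We can take $1/\zeta$ moderate and such that the bracket lies between 0 and $2\eta\beta$. Then each $\mathcal L_y$ is a probability distribution with a moderate second moment.

For any two shifts $a,b$ in the box, the translates of $\psi_D$ by $a(u)$ and $b(u)$ are within $\eta$ in $\mathbb L_1$. Differentiate the marginal distribution functions along a segment, as in (A.8), and recall that $l_1$ is the $\mathbb L_1$-distance between distribution functions. This gives $\bar l_1(\mathcal L_y,\mathcal L_{y'})\le M(y-y')$, where, with $t=\sum c_jt_{w^j}$,

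$$M(c,a,b):=\|a+t\|+\|\alpha'b-\alpha t\|+\eta(\|t\|+|a|). \tag{A.13}$$

*Step 3: sampling.* Take an i.i.d. sample from a law with second moment at most $K_1$. With probability at least $0.8$, its empirical second moment is at most $10K_1$, and all halfspace probabilities are accurate to $C\sqrt{k/n}$. The latter is the Vapnik–Chervonenkis bound [21, Section 8.3]. Integrating the difference of distribution functions separately inside and outside $[-r,r]$ bounds the $\bar l_1$-error by

$$\inf_{r>0}\Big(2Cr\sqrt{k/n}+\frac{11K_1}{r}\Big)\le C'\sqrt{K_1}\,(k/n)^{1/4}.$$

So we can choose samples $\mathbf x_y$ with $\bar l_1(\mathcal L_{\mathbf x_y},\mathcal L_y)\le\theta$, where $\theta\le1$ is smaller than any prescribed power of $1/K$ once $C_0$ is large. We make the choice constant on the cells of a fine partition of the box. Then $F(y):=Q(\mathbf x_y)$ is measurable, and

$$|F(y)-F(y')|\le L\big(M(y-y')+2\theta\big),\qquad |F(y)-a|\le4L. \tag{A.14}$$

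For the second bound, replace the first component of $\mathcal L_y$ by an atom at $a$. This changes the law by at most 1 in $\bar l_1$. By the preceding argument and Chebyshev's inequality, the new law has a $\theta$-accurate sample with at least $(1-\varepsilon)n$ points equal to $a$. Hence $|F(y)-a|\le1+L(1+2\theta)\le4L$.

*Step 4: linearization.* Convolve $F$ with a product of rescaled copies of one smooth even density, supported in half the box. Let $A$ be the derivative of the convolution at 0. By the second bound in (A.14), the second derivatives of the convolution are moderate, and

$$|A(0,a,b)-a|\le\frac{CL}{H}\sum_i(|a_i|+|b_i|). \tag{A.15}$$

Let $v$ be one of the finitely many vectors used below, all of which have moderate length. Compare $Av$ with the difference quotient of step $\sqrt\theta$. By (A.14) and Taylor's formula,

$$|Av|\le LM(v)+K_2\sqrt\theta\le LM(v)+\eta, \tag{A.16}$$

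where $K_2$ is moderate and does not depend on $n$, and $C_0$ is large enough.

First let $v_j$ be the $j$th coordinate vector of the $c$-block. By (A.11) and (A.13), $M(v_j)\le3/(2\sqrt k)$. Hence $|Av_j|\le2L/\sqrt k$.

Next take $v=(c^i,-e_i,(\alpha/\alpha')e_i)$. By (A.12), $M(v)\le5\eta$. Our choice of $H$ makes the right side of (A.15) at most $\eta$ for this vector. Hence

$$|A(c^i,0,0)-e_i|\le5L\eta+2\eta\le\tfrac12.$$

Summing over $i$, we obtain

$$\frac k2\le\sum_{i=1}^k\langle A(c^i,0,0),e_i\rangle=\frac k{\kappa N}\sum_{j=1}^N\langle Av_j,w^j\rangle\le8\sqrt k\,L.$$

Thus $L\ge\sqrt k/16$. $\square$
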